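# A Short Proof of the Huber–Zhu Inequality for the Supremum of the Empirical Process over Half Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu, extending a result of Huber, bounded the tail of the Kolmogorov distance in the worst direction under geometric conditions on the underlying distribution. We give a short proof that needs none of these conditions. For an i.i.d. sample of size $n$ from any distribution on $R^d$ and any $\varepsilon>d/n$, the distance exceeds $\varepsilon$ with probability at most $2(n^d/d!)\exp(-2n(\varepsilon-d/n)^2)$. This is at most half of Zhu's bound.

## § 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $R^d$ with common distribution $P$ and empirical measure $P_n$. For $a\ne0$ and real $t$, put $H(a,t)=\{x:a^Tx<t\}$. The Kolmogorov distance in the worst direction and its tail probability are

$$D_n=\sup_{a,t}|P_n(H(a,t))-P(H(a,t))|,\qquad \eta(n,d,\varepsilon)=\Pr(D_n>\varepsilon).\tag{1.1}$$

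For arbitrary $P$, Devroye's form [2] of the Vapnik–Chervonenkis inequality [1] bounds $\eta$ by $\exp(-2n\varepsilon^2)$ times a factor of order $n^{2d}$. For spherically symmetric $P$ and $\varepsilon>d/n$, Huber ([3], as quoted in [4]) lowered the order to $n^d$:

$$\eta(n,d,\varepsilon)\le 2(en/d)^d\exp(-2n(\varepsilon-d/n)^2).\tag{1.2}$$

Zhu [4, Theorems 1 and 2] proved, for $d>1$ and $\varepsilon>d/n$, that

$$\eta(n,d,\varepsilon)\le 4(en/d)^d(2\pi d)^{-1/2}\exp(-2n(\varepsilon-d/n)^2).\tag{1.3}$$

Both of Zhu's theorems require the projections of $P$ to have continuous, strictly increasing distribution functions. The first also requires that hyperplanes through the origin bisect $P$, and that $P(H)$ have a unique extremum among the half spaces whose boundary contains given points. The second requires instead that all projections have the same law after rescaling.

The proof in [4] locates the half space attaining $D_n$. A perturbation argument shows that it is determined by at most $d$ sample points, and one conditions on these points. The second theorem needs a further geometric argument, and checking the hypotheses for the uniform distribution on a square takes an area computation in five cases.

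Other work treats general classes of sets. Talagrand's bounds [5] are better for small $\varepsilon$, but rest on chaining and contain an unspecified constant. Catoni [6] obtains explicit constants from an auxiliary sample of size $kn$, with a loss in the exponent that disappears only as $k\to\infty$.

Here we prove (1.3) for every $P$, with $2$ in place of $4$, without locating an extremal half space. We list the sets in order of probability, pass to the first one that deviates, and change the measure. Geometry enters only through the classical count of the subsets that half spaces cut from a finite set.

The ingredients have known sources. Counting subsets of an enlarged sample goes back to [1]. The exponential change of measure is that of Cramér and Chernoff, and we estimate it as Hoeffding [7] did. Charging a union to its first member is a standard device, used for example in [8]. The idea of embedding a sample from a distribution with bounded density in a larger sample from the base measure is used in online learning by Haghtalab, Roughgarden and Shetty [9], and with Poisson sample sizes in [10]. We know of no earlier statement of Theorem 1 below, which combines these ideas.

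Section 2 contains the whole proof. Section 3 gives two examples, and Section 4 a consequence for testing.

## § 2. Probability Inequalities

The *traces* of a class $\mathscr C$ on a finite set $S$ are the sets $C\cap S$, $C\in\mathscr C$. Let $s(m)$ be the largest number of traces on a set of at most $m$ points.

We use two classical facts. The first is Hoeffding's estimate [7]: for $0\le p\le1$ and real $\lambda$,

$$1-p+pe^\lambda\le\exp(\lambda p+\lambda^2/8).\tag{2.1}$$

Indeed, the logarithm of the left side has value $0$ and derivative $p$ at $\lambda=0$, and its second derivative has the form $q(1-q)\le1/4$.

The second is Schläfli's count (see [11]): for any class of open or closed half spaces in $R^d$ and $m\ge1$,

$$s(m)\le2\sum_{k=0}^d\binom{m-1}{k}.\tag{2.2}$$

Indeed, every trace on $S$ can be cut off by a hyperplane that misses $S$. So there are no more traces than regions into which the hyperplanes $\{(a,t):a^Tx=t\}$, $x\in S$, divide $R^{d+1}$. The largest number $r(m,d)$ of regions formed by $m$ hyperplanes through the origin of $R^{d+1}$ satisfies $r(m,d)\le r(m-1,d)+r(m-1,d-1)$ and $r(1,d)=r(m,0)=2$, which gives (2.2).

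**Theorem 1.** *Let $P_n$ be the empirical measure of $n$ independent observations with law $P$ on a measurable space, and let $\mathscr C$ be a countable class of measurable sets. Let $\varepsilon,\lambda>0$, and let $M$ be a Poisson variable with mean $n(e^\lambda-1)$. Then*

$$\Pr\Big\{\sup_{C\in\mathscr C}\,[P_n(C)-P(C)]>\varepsilon\Big\}\le \exp(-n\lambda\varepsilon+n\lambda^2/8)\;E\,s(n+M).\tag{2.3}$$

**Theorem 2.** *For every distribution $P$ on $R^d$, $d\ge1$, and every $\varepsilon>d/n$,*

$$\eta(n,d,\varepsilon)\le 2\,\frac{n^d}{d!}\exp(-2n(\varepsilon-d/n)^2).\tag{2.4}$$

*In particular, by Stirling's inequality $d!\ge(2\pi d)^{1/2}(d/e)^d$, the bound (1.3) holds with $2$ in place of $4$.*

**Proof of Theorem 1.** The event in (2.3) is an increasing union of the corresponding events for finite subclasses. We may therefore take $\mathscr C=\{C_1,\dots,C_L\}$, numbered so that $p_j=P(C_j)$ is nondecreasing. Put $\theta=e^\lambda-1$.

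*1) The first set that deviates.* Call $C_j$ *new on* a finite set $S$ if $C_j\cap S\ne C_i\cap S$ for all $i<j$. The number of sets new on $S$ equals the number of traces on $S$. A set that is new on $S$ is also new on every finite set containing $S$.

Let $A_j$ be the set of samples $(x_1,\dots,x_n)$ on which $C_j$ is new, and $B_j$ the set of samples for which $P_n(C_j)-p_j>\varepsilon$. If $j$ is the first index for which a sample lies in $B_j$, then the sample lies in $A_j$. For an earlier set with the same trace would have the same empirical measure and no larger probability, so it would deviate too. Hence the left side of (2.3) is at most $\sum_jP^n(A_j\cap B_j)$, where $P^n$ is the product measure.

*2) Change of measure.* Define probability measures

$$Q_j(B)=\frac{P(B)+\theta P(B\cap C_j)}{1+\theta p_j},\qquad\text{so that}\qquad \frac{dQ_j}{dP}=\frac{\exp(\lambda 1_{C_j})}{1+\theta p_j}.$$

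By (2.1), on $B_j$ we have

$$\frac{dP^n}{dQ_j^n}=(1+\theta p_j)^n\exp(-n\lambda P_n(C_j))\le\exp(-n\lambda\varepsilon+n\lambda^2/8).$$

Thus $P^n(A_j\cap B_j)\le\exp(-n\lambda\varepsilon+n\lambda^2/8)\,Q_j^n(A_j)$, and it remains to prove

$$\sum_jQ_j^n(A_j)\le E\,s(n+M).\tag{2.5}$$

*3) One random set that contains a sample from each $Q_j$.* A *block* consists of independent points $\xi_0,\xi_1,\dots,\xi_G$ with law $P$, where $G$ is an independent Poisson variable with mean $\theta$. For any given $j$, we can select from a block a point with law $Q_j$, as follows.

The probability that at least one of $\xi_1,\dots,\xi_G$ lies in $C_j$ is

$$1-e^{-\theta p_j}\ge\frac{\theta p_j}{1+\theta p_j}.$$

Using an independent coin, reduce this event to an event $F$ of probability exactly $\theta p_j/(1+\theta p_j)$. On $F$, select the first of $\xi_1,\dots,\xi_G$ that lies in $C_j$; its conditional law is $P(\cdot\mid C_j)$. Off $F$, select $\xi_0$, which is independent of $F$. The selected point has law

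$$\frac{\theta p_j}{1+\theta p_j}\,P(\cdot\mid C_j)+\frac1{1+\theta p_j}\,P=Q_j,$$

the first term being absent if $p_j=0$.

Now let $W$ be the set of all points in $n$ independent blocks. It does not depend on $j$, and it has at most $n+M$ points, where $M=G_1+\dots+G_n$ is Poisson with mean $n\theta$. For each $j$, selecting one point from each block, with independent coins, gives a sample with law $Q_j^n$ inside $W$. If $C_j$ is new on that sample, it is new on $W$. Therefore

$$\sum_jQ_j^n(A_j)\le\sum_j\Pr(C_j\text{ is new on }W)=E(\text{number of traces on }W)\le E\,s(n+M).$$

This is (2.5). ∎

**Proof of Theorem 2.** Since $D_n\le1$, we may assume $d<n$. Let $\mathscr C$ consist of the half spaces $H(a,t)$ with rational $a$ and $t$, together with their complements.

The indicator of any $H(a,t)$ is the pointwise limit of the indicators of $H(a_k,t_k)$, where $a_k,t_k$ are rational, $\|a_k-a\|<k^{-2}$ and $1/k<t-t_k<2/k$. Taking a complement changes the sign of $P_n-P$. By dominated convergence, therefore, $D_n=\sup_{C\in\mathscr C}[P_n(C)-P(C)]$, and Theorem 1 applies.

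For $1\le k\le n$,

$$\binom{n-1}{k}\le\frac{n^{k-1}(n-k)}{k!}=\frac{n^k}{k!}-\frac{n^{k-1}}{(k-1)!},$$

so $\sum_{k=0}^l\binom{n-1}{k}\le n^l/l!$ for $0\le l\le n$. Also $E\binom Mi=(n\theta)^i/i!$, where again $\theta=e^\lambda-1$. By (2.2) and Vandermonde's identity,

$$E\,s(n+M)\le2\sum_{i=0}^dE\binom Mi\sum_{k=0}^{d-i}\binom{n-1}{k}\le2\sum_{i=0}^d\frac{(n\theta)^i}{i!}\,\frac{n^{d-i}}{(d-i)!}=2\,\frac{n^d}{d!}\,e^{\lambda d}.$$

Substituting in (2.3) gives

$$\eta(n,d,\varepsilon)\le2\,\frac{n^d}{d!}\exp\big(-n\lambda(\varepsilon-d/n)+n\lambda^2/8\big).$$

The choice $\lambda=4(\varepsilon-d/n)$ yields (2.4). ∎

## § 3. Two Examples

**Example 1.** The elliptically symmetric distributions and the uniform distribution on a square, treated separately in [4, § 3], satisfy (2.4) with nothing to check. So do the uniform distribution on a cube of any dimension, skew distributions and distributions with atoms. As $n^d/d!\le(en/d)^d$, Huber's inequality (1.2) also holds for every $P$ and every $\varepsilon>d/n$.

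**Example 2.** Let $\mathscr C$ be a countable class of measurable sets with Vapnik–Chervonenkis dimension at most $v$, where $1\le v\le n$. Sauer's lemma [12] states that $s(m)\le\sum_{k=0}^v\binom mk$. This sum is at most $u^{-v}(1+u)^m$ for $0<u\le1$, so

$$E\,s(n+M)\le u^{-v}(1+u)^n\exp(n(e^\lambda-1)u)\le u^{-v}\exp(ne^\lambda u).$$

For $\varepsilon>v/n$, take $\lambda=4(\varepsilon-v/n)$ and $u=v/(ne^\lambda)$. Theorem 1, applied to $\mathscr C$ and to the class of complements, gives for every $P$

$$\Pr\Big\{\sup_{C\in\mathscr C}|P_n(C)-P(C)|>\varepsilon\Big\}\le2(en/v)^v\exp(-2n(\varepsilon-v/n)^2).\tag{3.1}$$

Thus an inequality of Huber's form holds for every such class.

## § 4. Discussion of the Testing of Data Structure

The inequalities in [3] and [4] were meant to help decide whether a feature found by projection pursuit could be due to sampling noise. Let the null hypothesis specify $P$ completely, and let $n\ge d$ and $0<\alpha<1$. By Theorem 2, the test that rejects when

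$$D_n>\frac dn+\Big(\frac1{2n}\log\frac{2n^d}{\alpha\,d!}\Big)^{1/2}\tag{4.1}$$

has level at most $\alpha$, whatever the shape of $P$. In terms of the ratio $\nu=n/d\ge1$, Theorem 2 also gives

$$\Pr\Big\{D_n>\frac1\nu+\Big(\frac{\log(e\nu)}{2\nu}\Big)^{1/2}\Big\}\le\Big(\frac2{\pi d}\Big)^{1/2}.\tag{4.2}$$

If $n$ and $d$ grow with $\nu$ fixed, the noise therefore stays below the threshold in (4.2) with probability tending to one. This is an upper bound only; it does not establish Öhrvik's simulation-based approximations discussed in [4, § 4].
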